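\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}

\def\rea{\mathbb{R}}
\def\calm{\mathcal{M}}
\def\cals{\mathcal{S}}
\def\lie{\mathcal{L}}
\def\he{{\rm He}}

\title{Control Contraction Metrics on Lie Groups:\\
A Proof Without Path Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Yi and Manchester showed that a control-affine system on a connected,
closed submanifold of Euclidean space, such as $SO(n)$ or $SE(3)$, has
open-loop and sampled-data exponential tracking controllers if it admits a
uniformly bounded control contraction metric (CCM) with Killing input fields.
We give a short proof that uses neither a differential feedback nor a partial
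differential equation. The inner product of a Killing field with the velocity
of a geodesic is conserved, and this shows that a constant correction of the
reference input reduces the tracking error for a short time. A finite cover
joins such corrections together. Under the same hypotheses, we obtain the full
rate of the CCM, with no overshoot in its distance, for arbitrary sampling
times. The switching times of the input are not explicit.
\end{abstract}

\begin{IEEEkeywords}
nonlinear systems, contraction analysis, Killing fields, tracking control
\end{IEEEkeywords}

\section{Introduction}

Contraction analysis deduces the convergence of trajectories from an inequality
on tangent vectors \cite{LS}. Its counterpart for control design is the
\emph{control contraction metric} (CCM) of Manchester and Slotine \cite{MS},
which asks for contraction only in the directions orthogonal to the input
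fields. The method has been carried over to Finsler manifolds \cite{CM}, to
constrained submanifolds and Lie groups \cite{WYM}, and recently to robust
control on Lie groups \cite{LQL}. The main result of Wu, Yi and Manchester
\cite[Prop.~3]{WYM} is that a uniformly bounded CCM with Killing input fields
yields open-loop and sampled-data exponential tracking.

The proofs in \cite{MS,CM,WYM} share one plan. They build a differential
feedback, integrate it along a curve from the reference to the state, and move
every point of that curve with its own input. The result is a coupled continuum
of trajectories, which has to exist for all time. In \cite{WYM} it is the
solution of a nonlinear partial differential system, whose solvability is taken
for granted.

This paper shows that the plan can be dispensed with. Its contributions are the
following.
\begin{itemize}
\item[1.] We prove \cite[Prop.~3]{WYM} from a conservation law and a finite
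cover. No multiplier, path integral or auxiliary trajectory is constructed, and
the lower bound on the sampling period disappears.

\item[2.] We show that, if the input matrix has full column rank, the same
proof needs the Killing identity only in the directions orthogonal to the
inputs.
\end{itemize}

The ingredients have a history. The conservation law is the classical one of
Clairaut and Noether. Manchester and Slotine observed, through the first
variation formula, that the squared distance is a control Lyapunov function
\cite[Sec.~IV-A]{MS}, \cite[Sec.~III-A]{MS14}. They obtain this from their
path-integral construction, whereas here it is proved directly and replaces
that construction. Sanfelice and Praly \cite{SP} make a closely related
calculation along minimizing geodesics for observers. Holding constant inputs
and patching finitely many of them are ideas from discontinuous stabilization
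\cite{CLSS,AB}. No result of these papers is used in the proofs.

{\it Notations:} $\|\cdot\|$ is the Euclidean norm and
$\he\{X\}:=X+X^\top$. For a vector field $X$, we write $D_X$ for the entrywise
directional derivative and $\lie_X$ for the Lie derivative. A prime denotes
$\partial/\partial s$. Time derivatives at the start of an interval are right
derivatives.

\section{Preliminaries}

We work in the setting of \cite{WYM}. The system is
\begin{equation}\label{sys}
\dot x=f(x,t)+B(x,t)u,\qquad u\in\rea^m,\quad t\ge0,
\end{equation}
on the set $\{x\in\rea^n:h(x)=0\}$, where $h$ is smooth and has constant rank.
The field $f$ and the columns $b_1,\dots,b_m$ of $B$ are continuously
differentiable and tangent to this set. As in \cite{MS}, inputs are piecewise
continuous, and we take them right-continuous.

Fix a \emph{feasible pair} $(x_\star,u_\star)$, that is, a solution of
\eqref{sys} on $[0,\infty)$. Let $\calm$ be the connected component of
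$\{h=0\}$ that contains $x_\star$. It is an embedded submanifold and a closed
subset of $\rea^n$, and no other component can be steered to it.

\vspace{.4em}
\noindent\textbf{Problem set.} From any initial state in $\calm$, make $x(t)$
approach $x_\star(t)$ exponentially, measuring the state either once
(open-loop control) or at given times (sampled-data control).
\vspace{.4em}

We use three textbook facts about a Riemannian metric $g$ with Levi-Civita
connection $\nabla$; see, e.g., \cite{dC}.
\begin{itemize}
\item[\bf F1] (Hopf--Rinow) Any two points of a complete connected Riemannian
manifold are joined by a minimizing geodesic.

\item[\bf F2] Along a geodesic $\gamma$, every $C^1$ vector field $X$ satisfies
\begin{equation}\label{noether}
2\frac{d}{ds}\,g(X,\gamma')=2g(\nabla_{\gamma'}X,\gamma')
=(\lie_Xg)(\gamma',\gamma').
\end{equation}

\item[\bf F3] (First variation) If $c(t,s)$ and $c'(t,s)$ are $C^1$, and
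$c(\tau,\cdot)=\gamma$ is a geodesic, then at $t=\tau$
\[
\frac{d}{dt}\int_0^1 g(c',c')\,ds
=2\Big[g\Big(\frac{\partial c}{\partial t},\gamma'\Big)\Big]_{s=0}^{s=1}.
\]
\end{itemize}
We also use that, for a fixed input, the flow of \eqref{sys} has an open domain
and is continuous in the initial state, the initial time and the current time.

\section{Tracking Without Path Integrals}

\subsection{General results}

Let $M(x,t)$ be a smooth symmetric matrix function, and set
$g_t(\xi,\eta):=\xi^\top M(x,t)\eta$ for $\xi,\eta\in T_x\calm$. In ambient
coordinates,
\[
(\lie_Xg_t)(\xi,\xi)
=\xi^\top\Big(D_XM+\he\Big\{M\frac{\partial X}{\partial x}\Big\}\Big)\xi .
\]
The conditions of \cite{WYM} therefore say that, for some constants
$a_1,a_2,\lambda>0$ and all $t\ge0$, $x\in\calm$ and $\xi\in T_x\calm$:
\begin{itemize}
\item[\bf A0] $a_1\|\xi\|^2\le g_t(\xi,\xi)\le a_2\|\xi\|^2$.

\item[\bf A1] If $\xi\ne0$ and $B^\top M\xi=0$, then
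\[
Q(\xi):=(\partial_tg_t+\lie_fg_t+2\lambda g_t)(\xi,\xi)<0 .
\]

\item[\bf A2] $(\lie_{b_i}g_t)(\xi,\xi)=0$ for $i=1,\dots,m$.
\end{itemize}
The statement in \cite{WYM} also lists a condition {\bf A3}, on a global frame
of $T\calm$, which we do not need. Let $d_t$ be the distance of $g_t$, and $d$
the distance of the metric induced from $\rea^n$.

\begin{prop}\label{prop:main}
Assume {\bf A0}--{\bf A2}. For every $t_0\ge0$ and $x(t_0)=x_0\in\calm$ there
is an open-loop input $u=u_\star+v$, with $v$ piecewise constant, under which
the solution exists on $[t_0,\infty)$ and satisfies
\begin{equation}\label{bound}
d_t(x_\star(t),x(t))\le e^{-\lambda(t-t_0)}d_{t_0}(x_\star(t_0),x_0).
\end{equation}
For any sampling times $t_0<t_1<\cdots$ tending to infinity, there is a
sampled-data controller with the same property. In both cases
\begin{equation}\label{bound2}
d(x_\star(t),x(t))\le\sqrt{a_2/a_1}\;e^{-\lambda(t-t_0)}d(x_\star(t_0),x_0).
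\end{equation}
\end{prop}

\begin{proof}
Put
\[
V(x,t):=e^{2\lambda t}d_t(x_\star(t),x)^2 .
\]
Then \eqref{bound} reads $V(x(t),t)\le V(x_0,t_0)$. Lemma~\ref{lem} in the
Appendix records the routine consequences of {\bf A0}: each $g_t$ is complete,
$V$ is continuous, its sublevel sets are compact over bounded time intervals,
and \eqref{bound} implies \eqref{bound2}.

1) \emph{One constant correction.} Suppose $V(y,\tau)>0$. We find
$v\in\rea^m$ and $\theta>0$ such that the solution with $x(\tau)=y$ and
$u=u_\star+v$ satisfies
\begin{equation}\label{step}
V(x(t),t)<V(y,\tau),\qquad \tau<t\le\tau+\theta .
\end{equation}

Let $\gamma:[0,1]\to\calm$ be any minimizing $g_\tau$-geodesic from
$x_\star(\tau)$ to $y$. By \eqref{noether} and {\bf A2}, the vector
\[
p:=B(\gamma(s),\tau)^\top M(\gamma(s),\tau)\gamma'(s)\in\rea^m
\]
does not depend on $s$.

Given $v$, deform $\gamma$ into curves $c(t,\cdot)$ from $x_\star(t)$ to
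$x(t)$.\footnote{For example, apply a smooth retraction of a tubular
neighbourhood of $\calm$ to
$\gamma(s)+(1-s)[x_\star(t)-\gamma(0)]+s[x(t)-\gamma(1)]$. On a short interval
$[\tau,\tau+\varepsilon)$ this is defined and $u_\star$ is continuous, so $c$
and $c'$ are $C^1$ there.} By the Cauchy--Schwarz inequality,
\[
V(x(t),t)\le E(t):=e^{2\lambda t}\int_0^1g_t(c',c')\,ds,
\]
with equality at $t=\tau$. Use {\bf F3}, and then \eqref{noether} with $X=f$.
With all terms evaluated at time $\tau$, this gives
\begin{align}
e^{-2\lambda\tau}\dot E(\tau)
&=\int_0^1(\partial_tg+2\lambda g)(\gamma',\gamma')\,ds
  +2\big[g(f,\gamma')\big]_0^1\nonumber\\
&\qquad+2p^\top(u_\star+v)-2p^\top u_\star\nonumber\\
&=\int_0^1Q(\gamma')\,ds+2p^\top v.\label{key}
\end{align}
If $p\ne0$, then $v=-kp$ makes \eqref{key} negative for large $k$. If $p=0$,
then {\bf A1} applies to $\gamma'(s)\ne0$ \emph{at every} $s$, so \eqref{key}
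is negative with $v=0$. In either case $\dot E(\tau)<0$, which proves
\eqref{step}.

2) \emph{Open-loop controller.} If $V(x_0,t_0)=0$, take $v=0$. Otherwise put
$\beta:=V(x_0,t_0)$ and apply 1) once. This brings us into the set
$\cals:=\{V\le\alpha\}$ for some $\alpha\in(0,\beta)$.

Say that a pair $(v,\theta)$, with $\theta>0$, \emph{serves} $(y,\tau)$ if the
solution from $(y,\tau)$ under $u_\star+v$ exists on $[\tau,\tau+\theta]$, has
$V<\beta$ throughout, and ends with $V<\alpha$. Every point of $\cals$ is
served by some pair: by 1) if $V>0$, and by $(0,1)$ if $V=0$. The points served
by a given pair form an open set, because $V$ and the flow are continuous.
Hence, for each integer $j\ge0$, a finite list of pairs serves the whole
compact set $\cals_j:=\cals\cap\{j\le\tau\le j+1\}$.

From a point of $\cals_j$, apply the first pair on its list that serves the
point, and repeat. Each step keeps $V<\beta$ and ends in $\cals$. Only finitely
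many steps start in $\cals_j$, since a finite list has a least $\theta$. So the
steps exhaust $[t_0,\infty)$, and \eqref{bound} holds. The intermediate states
are determined by the model, so only $x_0$ is measured.

3) \emph{Sampled-data controller.} On $[t_i,t_{i+1})$, use the input given by
2) for the initial point $(x(t_i),t_i)$. For $t\in[t_i,t_{i+1}]$,
\[
V(x(t),t)\le V(x(t_i),t_i)\le\cdots\le V(x_0,t_0).\qedhere
\]
\end{proof}

\begin{rem}
A differential feedback has to reconcile the points of a curve where the inputs
act with those where the drift contracts. This is the role of the multiplier
$\rho$ in \cite{MS,WYM}. Along a geodesic the two cases never mix, because $p$
is constant. The cut locus needs no separate treatment either, since we
differentiate only the upper bound $E$, and any minimizing geodesic will do.
\end{rem}

\begin{rem}
The controller of \cite{WYM} avoids computing $g_t$-geodesics online, at the
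cost of an overshoot. The same trade is possible here. Prepare the lists of 2)
in advance for the levels $(\alpha,\beta)=(2^l,2^{l+1})$, $l\in\mathbb Z$,
choosing the covering sets to be Euclidean balls. Given any curve in $\calm$ of
Euclidean length $L>0$ from $x_\star(t_0)$ to $x_0$, take the least $l$ with
$2^l\ge a_2e^{2\lambda t_0}L^2$. Then $(x_0,t_0)\in\cals$, and following the
lists gives
\[
d(x_\star(t),x(t))\le2\sqrt{a_2/a_1}\;e^{-\lambda(t-t_0)}L .
\]
With minimizing geodesics of the induced metric as the curves, restarting every
$T$ time units is exponentially stabilizing whenever
$2\sqrt{a_2/a_1}\,e^{-\lambda T}<1$. We have no bound on the size of the lists.
\end{rem}

\begin{rem}
Proposition~\ref{prop:main} also holds if $u_\star$ is only measurable and
locally bounded. With the deformation in the footnote, $E(t)$ is a smooth
function of $(x_\star(t),x(t),t)$. Up to $o(t-\tau)$, the increments of
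$x_\star$ and $x$ are those obtained by replacing $u_\star(\tau)$ with the mean
of $u_\star$ over $[\tau,t]$, and this mean cancels in \eqref{key}.
\end{rem}

\subsection{Weakened conditions}

As noted in \cite{WYM}, Killing input fields can be hard to arrange on a
manifold. The proof above needs only that $p$ vanish everywhere once it
vanishes at the endpoint. This follows from a different hypothesis.
\begin{itemize}
\item[\bf A2$^*$] $B$ has rank $m$ everywhere, and
$(\lie_{b_i}g_t)(\xi,\xi)=0$ for all $i$ and all tangent $\xi$ with
$B^\top M\xi=0$.
\end{itemize}
Apart from the rank, {\bf A1} and {\bf A2$^*$} together say that
$Q(\xi)+\sum_iu_i(\lie_{b_i}g_t)(\xi,\xi)<0$ for all such $\xi\neq0$ and all
$u$. This is the general CCM condition of \cite{MS}. A dual form of it on Lie
groups appears in \cite{LQL}.

\begin{prop}\label{prop:weak}
Proposition~\ref{prop:main} holds with {\bf A2$^*$} in place of {\bf A2}.
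\end{prop}

\begin{proof}
Only part 1) used {\bf A2}. Now $p$ depends on $s$, and \eqref{noether} gives
$2p_i'=(\lie_{b_i}g)(\gamma',\gamma')$. Write
\[
\gamma'=\xi+B(B^\top MB)^{-1}p,\qquad\text{so that } B^\top M\xi=0 .
\]
On expanding the quadratic form, the $(\xi,\xi)$ term vanishes and each other
term contains $p$. Thus $\|p'\|\le C\|p\|$ on $[0,1]$ for some $C$, and by
Gr\"onwall's inequality $p(1)=0$ forces $p\equiv0$. The right side of
\eqref{key} becomes
\[
\int_0^1Q(\gamma')\,ds+2\big(p(1)-p(0)\big)^\top u_\star+2p(1)^\top v .
\]
If $p(1)\ne0$, take $v=-kp(1)$ with $k$ large. Otherwise $p\equiv0$, and
{\bf A1} makes the expression negative.
\end{proof}

\begin{rem}
The rank condition cannot be omitted from {\bf A2$^*$}, as
\cite[Example~3]{CM} shows. The system $\dot x=-x+x^2u$ with $M=1$ and
$\lambda<1$ meets the other hypotheses. The pair $(x_\star,u_\star)=(1,1)$ is
feasible, but no input moves the state from $0$.
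\end{rem}

\subsection{An example on a Lie group}

Consider $\dot R=R\hat u$ on $SO(3)$, where $\hat u$ is the skew-symmetric
matrix of $u\in\rea^3$, and take $M=I_9$. The input fields generate right
translations, which are isometries, so {\bf A2} holds. They span the tangent
space, so {\bf A1} is vacuous for every $\lambda$.

A minimizing geodesic from $R_\star$ to $R$ is
$\gamma(s)=R_\star\exp(s\hat\omega)$, where
$\exp\hat\omega=R_\star^\top R$ and $\|\omega\|\le\pi$. Here $p=2\omega$ and
$Q(\gamma')=4\lambda\|\omega\|^2$. For $v=-\kappa\omega$, formula \eqref{key}
gives $4(\lambda-\kappa)\|\omega\|^2$, which is negative when $\omega\ne0$ and
$\kappa>\lambda$. Part 1) thus returns the familiar logarithmic feedback, held
for a short time. When $\|\omega\|=\pi$, either logarithm may be used.

\section{Concluding remarks}

The tracking theorem of \cite{WYM} follows from one identity along a geodesic
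and one compactness argument. The convex conditions of \cite{WYM} are a means
of finding the metric, and Proposition~\ref{prop:main} applies to any solution
of them that satisfies {\bf A0}--{\bf A2}. The price of the short proof is that
the correction $v$ is discontinuous and its holding times come from
compactness. Explicit holding times under uniform bounds on the data would be a
natural next step.

\section*{Appendix}

\begin{lem}\label{lem}
Under {\bf A0}, we have $\sqrt{a_1}\,d\le d_t\le\sqrt{a_2}\,d$, and every $g_t$
is complete. The function $V$ is continuous, and
$\{(x,t):V(x,t)\le\alpha,\ 0\le t\le T\}$ is compact for all $\alpha,T\geq0$.
\end{lem}

\begin{proof}
Integrating {\bf A0} along curves gives the two inequalities. Since
$\|x-y\|\le d(x,y)$ and $\calm$ is closed in $\rea^n$, closed $d_t$-bounded
sets are compact. Hence $g_t$ is complete.

Fix $x,y\in\calm$. For every $t$, a minimizing $g_t$-geodesic between them has
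Euclidean length at most $\sqrt{a_2/a_1}\,d(x,y)$, so all these geodesics lie
in one compact set. On that set, $g_r(\xi,\xi)/g_t(\xi,\xi)\to1$ as $r\to t$,
uniformly in $\xi\ne0$. Measuring the minimizer for each of the two times in
the metric of the other gives $d_r(x,y)\to d_t(x,y)$. Also, $d_t$ is
$\sqrt{a_2}$-Lipschitz in each argument with respect to $d$. It is therefore
jointly continuous in $(x,y,t)$, and so $V$ is continuous.

The set in the statement is thus closed. It is bounded because
$\|x-x_\star(t)\|^2\le\alpha/a_1$ on it, and $x_\star$ is bounded on $[0,T]$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{LS}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear
systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{MS}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex
and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans.
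Autom. Control}, vol.~62, no.~6, pp.~3046--3053, 2017.

\bibitem{CM}
T.~L. Chaffey and I.~R. Manchester, ``Control contraction metrics on Finsler
manifolds,'' arXiv:1803.01034, 2018.

\bibitem{WYM}
D.~Wu, B.~Yi, and I.~R. Manchester, ``Control contraction metrics on Lie
groups,'' arXiv:2403.15264, 2024.

\bibitem{LQL}
Y.~L. Lo, L.~Qian, and H.~H.~T. Liu, ``Neural robust control on Lie groups
using contraction methods (extended version),'' arXiv:2604.01448, 2026.

\bibitem{MS14}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics, robust
control, and observer duality,'' arXiv:1403.5364, 2014.

\bibitem{SP}
R.~G. Sanfelice and L.~Praly, ``Convergence of nonlinear observers on
$\rea^n$ with a Riemannian metric (Part~I),'' \emph{IEEE Trans. Autom.
Control}, vol.~57, no.~7, 2012; arXiv:1412.6730.

\bibitem{CLSS}
F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic
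controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom.
Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{AB}
F.~Ancona and A.~Bressan, ``Patchy vector fields and asymptotic
stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4,
pp.~445--471, 1999.

\bibitem{dC}
M.~P. do~Carmo, \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
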